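# Facility Location for Discrete Commuters: A $\ln\ln n$ Threshold on Undirected Networks with Polynomial Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Facility Location for Congesting Commuters, introduced by Lianeas, Mertzanidis and Nikolidaki, the cost of reaching a facility depends on the traffic along the way. We determine the approximability of this problem for $n$ discrete commuters with arbitrary sources and demands, each using a single path. The network is undirected and the cost functions are polynomials with nonnegative coefficients and degree at most a fixed $d\ge1$. For every fixed $\epsilon>0$ we give a deterministic polynomial-time algorithm with ratio $(1+\epsilon)\ln\ln n+2^{O(d)}$. Unless P = NP, ratio $(1-\epsilon)\ln\ln n$ is impossible even for affine functions and a common opening cost, and the ratio of an algorithm that outputs the paths must grow exponentially with $d$. The threshold $\ln\ln n$ also holds for selfish commuters. On directed networks it becomes $\ln n$.

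## 1 Introduction

Facility Location with fixed connection costs has two familiar regimes. On undirected networks it has constant-factor approximations [21]. On directed networks it contains Set Cover, and a logarithmic loss is unavoidable [8,10]. The difference is that in an undirected network an agent can walk back along another agent's path and use that agent's facility.

Lianeas, Mertzanidis and Nikolidaki [16] replaced the fixed costs by those of a network Congestion Game. In Facility Location for Congesting Commuters (*FLCC*) a planner chooses the facilities and the routes. In Facility Location for Selfish Commuters (*FLSC*) the routes form an equilibrium. For nondecreasing Lipschitz costs they give an additive approximation for a single source and infinitesimal agents, which is efficient when all paths are short. For many sources they describe obstacles to local search, the natural relaxation and sparsification, and mention only an $O(|V|)$ ratio. They close by raising the case of discrete agents.

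We treat many sources and discrete agents together. An agent that cannot split its demand congests an edge by itself, so agents of different sizes see different metrics. Borrowing a path from another agent may then be very expensive. It turns out that this puts the problem strictly between the two familiar regimes.

**Contribution:** All our results are for polynomial cost functions with nonnegative coefficients and degree at most $d$. Let $n$ be the number of agents, let $\Delta$ be the ratio of the largest to the smallest demand, and put
$$L=1+\lceil\log_2\min\{n,\Delta\}\rceil .$$

Our first result is a deterministic algorithm for undirected *FLCC* with ratio $(1+\epsilon)\ln L+2^{O(d)}$, for every fixed $\epsilon>0$ (Theorem 1). Sources, demands, path lengths and opening costs are unrestricted. For fixed $d$ the ratio is at most $(1+\epsilon)\ln\ln n+O(1)$, and it is constant when $\Delta$ is bounded. For *FLSC* the same bound holds at every equilibrium, with $(d+1)^{O(d)}$ in place of $2^{O(d)}$ (Corollary 1). On directed networks $\ln L$ is replaced by $\ln n$, which is tight (Corollary 2).

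Our second result is a matching lower bound. Unless P = NP, neither problem has a $(1-\epsilon)\ln\ln n$ approximation on undirected networks, even with affine functions and unit opening costs (Theorem 3). For *FLCC* the exponential dependence on $d$ is also necessary (Theorem 4).

The algorithm rounds a relaxation that charges every facility for the congestion it would cause if it were fully opened. In place of the usual clustering step, an agent or a facility is declared *settled* once two thirds of its fractional connections lead to settled ones. This rule can cascade arbitrarily far, yet the resulting rerouting uses each fractional connection at most three times. We apply it separately to each class of similar demands. Only $L$ classes can need any one facility, and serving them together costs a factor of about $\ln L$.

**Related Work:** For metric Facility Location see [21,13] and the recent [14]. Simultaneous Source Location [2] places facilities in a network with edge capacities and splittable demands. Chakrabarty, Conroy and Sarkar [6] choose common centers for several given metrics.

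With destinations fixed in advance, unsplittable routing with polynomial costs was studied by Andrews et al. [3] and by Makarychev and Sviridenko [17], who obtain a ratio depending only on $d$. Our relaxation uses two known devices: a term for the congestion that each agent causes alone [5,3], and the perspective of a convex function [12]. We round flows by demand classes, as do Kolliopoulos and Stein [15], and choose facilities by a potential argument in the style of Young [23]. The settling rule is a form of bootstrap percolation and resembles trimming in expander decompositions [20].

Our Set Cover instances adapt those of Feige [10] and Moshkovitz [18]; Trevisan [22] proved hardness for sets of bounded size. Theorem 4 uses the graph balancing gadget of [9]. The Price of Anarchy of weighted Congestion Games was bounded in [4] and determined in [1].

## 2 Preliminaries

An instance consists of a network $G=(V,E)$, undirected unless stated otherwise, opening costs $B_i\ge0$ for $i\in V$, and $n\ge2$ agents. Agent $j$ has a source $s_j$ and a demand $w_j>0$. All data are rational. We write $B(F)=\sum_{i\in F}B_i$, $w_{\min}=\min_jw_j$ and $W=\sum_jw_j$.

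**Cost functions.** Each edge has a polynomial $\ell_e$ with nonnegative coefficients and degree at most $d$, where $d\ge1$. Put $p=d+1$ and $g_e(t)=t\,\ell_e(t)$. The function $g_e$ is convex and superadditive, and $g_e(\lambda t)\le\lambda^pg_e(t)$ for $\lambda\ge1$. For $x\in\mathbb R_{\ge0}^E$ let $RC(x)=\sum_eg_e(x_e)$. For $\lambda\ge 1$ it follows that
$$x_e\le\lambda\max\{x'_e,x''_e\}\ \text{ for all } e\quad\Longrightarrow\quad RC(x)\le\lambda^p\big(RC(x')+RC(x'')\big).\tag{1}$$

**Flows.** A *routing* to $F\subseteq V$ gives each agent one simple path, possibly empty, from its source to $F$. The load $x_e$ is the total demand using $e$ in either direction. We denote a routing by its load vector $x$. Its cost is $RC(x)$.

**Equilibria.** Given $F$, a selfish agent chooses a path $P$ to $F$ and pays $\sum_{e\in P}\ell_e(x_e)$. An *equilibrium* is a mixed Nash equilibrium of this finite game, and its cost is $\mathbf E[RC(x)]$. This includes pure equilibria, which always exist for affine functions [11].

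**Solutions and Objective.** In *FLCC* we output $F$ and a routing $x$ to $F$, and minimize $B(F)+RC(x)$. In *FLSC* we output $F$, and minimize $B(F)$ plus the cost of an equilibrium for $F$. Our results hold whether the best or the worst equilibrium is used.

## 3 Instances with Polynomial Functions

Fix $\epsilon\in(0,1]$. Hidden constants depend only on $\epsilon$. Put
$$K=1+\lceil1/\epsilon\rceil,\qquad\theta=1-1/K,\qquad\kappa=5\cdot48^p,\qquad\beta=2\cdot81^p\kappa+4^p .$$
Let $\alpha$ be an integer that exceeds $(1+\ln(9LK^p))/\theta$ by at most 2. Then $\alpha\le(1+\epsilon)\ln L+O(d)$ and $\beta=2^{O(d)}$.

### The Relaxation

Given $U\ge0$, say that agent $j$ *reaches* $i$ if some path $P$ from $s_j$ to $i$ has $\sum_{e\in P}g_e(w_j)\le U$.

A *fractional solution* consists of numbers $R\ge U\ge0$, openings $y_i$, assignments $z_{ji}$, and flows $\phi^{ji}$ of value $z_{ji}$ from $s_j$ to $i$. We write $\phi^{ji}_e$ for the flow on $e$, summed over both directions, and require
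$$0\le\phi^{ji}_e\le z_{ji}\le y_i\le1,\qquad\sum_iz_{ji}=1,\qquad z_{ji}=0\ \text{ unless $j$ reaches $i$}.$$
Put $\phi^j_e=\sum_i\phi^{ji}_e$, $x^i_e=\sum_jw_j\phi^{ji}_e$ and $\bar x=\sum_ix^i$. We also require
$$RC(\bar x)\le R,\qquad\sum_iy_i\,RC(x^i/y_i)\le R,\qquad\sum_{j,e}g_e(w_j)\phi^j_e\le R.\tag{2}$$
Terms with $y_i=0$ are omitted throughout. Let $B(y)=\sum_iB_iy_i$.

**Lemma 1.** *In polynomial time we can find a fractional solution such that, for every FLCC solution $(F^*,x^*)$,*
$$(\alpha+1)B(y)+2\beta R\le(\alpha+1)B(F^*)+2^{p+1}\beta\,RC(x^*).$$

*Proof.* Let $\hat g_e$ interpolate $g_e$ linearly at $0,w_{\min},2w_{\min},4w_{\min},\dots$, up to the first point that is at least $W$. Then $g_e\le\hat g_e$ on $[0,W]$, and $\hat g_e(t)\le g_e(2t)\le2^pg_e(t)$ for $t\in\{0\}\cup[w_{\min},W]$.

Replace $g_e$ by $\hat g_e$ in the first two constraints of (2). This only strengthens them, since all arguments lie in $[0,W]$. Both $\hat g_e(t)$ and $y\,\hat g_e(t/y)$ are maxima of polynomially many affine functions, so for fixed $U$ we have a linear program. We minimize $(\alpha+1)B(y)+2\beta R$. We try as $U$ the distance from $s_j$ to $i$ under the lengths $g_e(w_j)$, for all $j$ and $i$, and keep the best result.

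Given $(F^*,x^*)$, let $U$ be the largest such distance from an agent to its facility. By superadditivity, $U$ and the three left sides of (2) are at most $RC(x^*)$ for this integral solution. Its nonzero loads are at least $w_{\min}$. Hence it is feasible for the linear program with $R=2^pRC(x^*)$. ∎

Fix this fractional solution and let $\Lambda=B(y)+\beta R$. If $\Lambda=0$, every agent can get to a facility of cost zero along edges with $\ell_e\equiv0$, and we are done. Otherwise we raise the opening costs slightly, which will bound the running time:
$$b_i=B_i+\frac{\Lambda}{\alpha|V|},\qquad b=\sum_ib_iy_i\le B(y)+\frac\Lambda\alpha .$$

### Few Classes Need Each Facility

Let $\omega_c=2^cw_{\min}$. *Class* $J_c$ consists of the agents with $\omega_c\le w_j<2\omega_c$, and $c(j)$ denotes the class of $j$. A *port* is a pair $(i,c)$ with $\sum_{j\in J_c}z_{ji}>0$.

Let $H$ be the bipartite graph on agents and ports in which $j$ is joined to $(i,c(j))$ by an edge of weight $z_{ji}$ whenever $z_{ji}>0$. We write $\deg$ for weighted degree in $H$, so every agent has degree 1.

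For a port $(i,c)$, let $h(i)$ be a heaviest agent that reaches $i$. The port is *free* if $2n\omega_c\le w_{h(i)}$. Agents that arrive at a free port need no facility there, since they are light enough to follow $h(i)$.

**Lemma 2.** *Every vertex has at most $L$ ports that are not free.*

*Proof.* If $(i,c)$ is a port, an agent of $J_c$ reaches $i$, so $\omega_c\le w_{h(i)}$. If it is not free, then $\omega_c>w_{h(i)}/(2n)$. This leaves at most $\lceil\log_2(2n)\rceil$ values of $c$. Also, at most $1+\log_2\Delta$ classes are nonempty. ∎

### The Algorithm

Every node of $H$ is *waiting* or *settled*, and some settled nodes are *roots*. Nodes are settled one at a time and remain settled. We use the following rule.

> **Settling rule.** While some waiting node has at least $2/3$ of its degree on edges to settled nodes, settle it. It does not become a root.

Each agent $j$ has a flow $\psi^j$ of value $q_j$ from $s_j$ to the open facilities, and a multiplier $\mu_j$. To *serve* a vertex $i$ with $y_i>0$ means the following.

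1. Open $i$, if it is not already open.
2. For every waiting agent $j$, add $\phi^{ji}/y_i$ to $\psi^j$, add $z_{ji}/y_i$ to $q_j$, and multiply $\mu_j$ by $1-\theta z_{ji}/y_i$.
3. Settle every waiting agent with $q_j\ge p$ as a root. Then apply the settling rule.

Two potentials guide the choice of $i$. Let $A$ be the set of waiting agents. The first potential pays for facilities:
$$\Pi=\sum_{j\in A}\pi_j\mu_j,\qquad\text{where}\quad\pi_j=9\sum_{i:\ (i,c(j))\text{ is a non-free port}}\frac{b_iy_i\,z_{ji}}{\deg(i,c(j))}.$$

The second pays for routing. Put $r_j=3-q_j/p$. We always have $q_j\le p+1$, so $1\le r_j\le3$. Define
$$\zeta_j=\sum_{i,e}w_j\phi^{ji}_e\,\ell_e(x^i_e/y_i),\qquad\gamma_j=\sum_eg_e(w_j)\phi^j_e,\qquad u_e=\sum_jw_j\Big(\frac{\psi^j_e}p+27r_j\phi^j_e\Big),$$
$$\Psi=RC(u)+\frac1p\sum_{j,e}g_e(w_j)\psi^j_e+3\sum_jr_j(3p\zeta_j+\gamma_j).$$
The terms with $\psi$ record the flow already committed, and those with $r_j$ are a reserve for future flow. Let $\Pi^i$ and $\Psi^i$ be the values that would result from serving $i$.

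**Rounding scheme for discrete commuters**

1. Set $F=\emptyset$, and $\psi^j=0$, $q_j=0$, $\mu_j=K^p$ for all $j$. Settle the free ports as roots and apply the settling rule.
2. While $A\ne\emptyset$:
   - (a) If $\Pi>b$, let $I=\{i:y_i>0\}$ and $\lambda=b/\Pi$. Otherwise let $I$ be the set of vertices that have a waiting port, and let $\lambda=1$.
   - (b) Serve a vertex $i\in I$ that satisfies
$$b_i+\kappa(\Psi^i-\Psi)\le\frac\lambda\theta(\Pi-\Pi^i).\tag{3}$$
3. Return the set $F$ of open facilities and the routing of Lemma 7.

### The Analysis

We first show that step 2(b) is always possible. By the settling rule, every waiting node has more than a third of its degree on edges to waiting nodes. So in both cases of step 2(a),
$$\sum_{i\in I}z_{ji}\ge\frac13\qquad\text{for all }j\in A.\tag{4}$$
In particular $I$ is nonempty.

**Lemma 3.** $\displaystyle\sum_{i\in I}y_ib_i\le\frac\lambda\theta\sum_{i\in I}y_i(\Pi-\Pi^i)$.

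*Proof.* Settling agents only decreases $\Pi$, so $y_i(\Pi-\Pi^i)\ge\theta\sum_{j\in A}\pi_j\mu_jz_{ji}$. If $\Pi>b$, the right side of the lemma is therefore at least $\lambda\Pi=b$, which is the left side.

If $\Pi\le b$, the right side is at least $\Pi/3$ by (4). Convexity gives $1-\theta t\ge K^{-t}$ on $[0,1]$, so $\mu_j\ge K^{p-q_j}\ge1$ for $j\in A$. Every $i\in I$ has a waiting port. This port is not free, and more than a third of its degree comes from $A$. Hence $\Pi\ge\sum_{j\in A}\pi_j\ge3\sum_{i\in I}b_iy_i$. ∎

**Lemma 4.** $\displaystyle\sum_{i\in I}y_i(\Psi^i-\Psi)\le0$.

*Proof.* Let $g=g_e$. We claim that for $Z\ge0$ and $0\le D\le u/p$,
$$g(u+Z-D)-g(u)\le g'(u)\,(3Z-D/3)+3g(pZ).\tag{5}$$
The polynomial $g'$ has nonnegative coefficients and degree at most $p-1$. Thus $g'(u-D)\ge(1-1/p)^{p-1}g'(u)\ge g'(u)/3$, and so $g(u-D)-g(u)\le-g'(u)D/3$. By convexity,
$$g(u-D+Z)-g(u-D)\le g(u+Z)-g(u).$$
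If $Z\le u/p$, the right side is at most $Z\,g'((1+1/p)u)\le3Zg'(u)$. Otherwise it is at most $g((p+1)Z)\le(1+1/p)^pg(pZ)\le3g(pZ)$. This proves (5).

Serving $i$ changes $u_e$ by $Z^i_e-D^i_e$, where
$$Z^i_e=\frac1{py_i}\sum_{j\in A}w_j\phi^{ji}_e,\qquad D^i_e=\frac{27}{py_i}\sum_{j\in A}z_{ji}w_j\phi^j_e .$$
Since $z_{ji}\le y_i$ and $r_j\ge1$, we have $D^i_e\le u_e/p$, so (5) applies. Put $a_e=\sum_{j\in A}w_j\phi^j_e$. Then $\sum_{i\in I}y_iZ^i_e\le a_e/p$, while $\sum_{i\in I}y_iD^i_e\ge9a_e/p$ by (4). So the terms of (5) containing $g'$ have a nonpositive weighted sum. Using $pZ^i_e\le x^i_e/y_i$, the weighted change of $RC(u)$ is at most
$$3\sum_{i\in I}\sum_ey_i\,pZ^i_e\;\ell_e(x^i_e/y_i)\le3\sum_{j\in A}\zeta_j .$$

The weighted change of the second term of $\Psi$ is at most $\sum_{j\in A}\gamma_j/p$. By (4), the weighted change of $r_j$ is at most $-1/(3p)$ for each $j\in A$. So the weighted change of the third term is at most $-\sum_{j\in A}(3\zeta_j+\gamma_j/p)$. The three bounds sum to zero. ∎

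**Lemma 5.** *Step 2 runs in polynomial time. When it ends,*
$$B(F)+\kappa\Psi\le\alpha b+2\cdot81^p\kappa R .$$

*Proof.* By Lemmas 3 and 4, inequality (3) holds on average over $i\in I$ with weights $y_i$. So it holds for some $i\in I$, which we find by trying all of them.

By Lemma 2, initially $\Pi\le9LK^pb$. By (2), $\sum_j\zeta_j\le R$ and $\sum_j\gamma_j\le R$. Initially $u=81\bar x$, so
$$\Psi\le(81^p+27p+9)R\le2\cdot81^pR.$$

The potential $\Pi$ never increases, and $\lambda(\Pi-\Pi^i)\le\int_{\Pi^i}^{\Pi}\min\{1,b/t\}\,dt$. Hence the right sides of (3) sum to at most
$$\frac1\theta\int_0^{9LK^pb}\min\{1,b/t\}\,dt\le\alpha b .$$
So at all times, $\kappa\Psi$ plus the sum of $b_i$ over the iterations so far is at most $\alpha b+2\cdot81^p\kappa R$. This gives the stated inequality.

The last bound is at most $(\alpha+1)\Lambda$. Since $\Psi\ge0$ and $b_i\ge\Lambda/(\alpha|V|)$, there are at most $\alpha(\alpha+1)|V|$ iterations. All numbers are rationals of polynomial length. ∎

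It remains to route the agents. From now on all quantities have their final values. Let $T_c$ consist of $F$ and the vertices $i$ for which $(i,c)$ is a free port. The next lemma shows that long cascades of the settling rule do no harm.

**Lemma 6.** *For every class $c$ there is a fractional flow in $G$ that sends one unit from the source of each agent of $J_c$ to $T_c$ and puts on each edge $e$ at most*
$$m^c_e=\sum_{j\in J_c}\Big(3\phi^j_e+\frac4p\psi^j_e\Big).$$

*Proof.* All agents are settled, and hence so are all ports. Place one unit on each agent in $H$, and process the non-roots in the reverse of the order in which they were settled. Each passes all that it holds to its neighbors that were settled earlier, in proportion to the edge weights.

We claim that every edge of $H$ carries at most three times its weight. Consider a non-root $v$. Its edges to later nodes have total weight at most $\deg(v)/3$, so by induction it has received at most $\deg(v)$. It started with at most $\deg(v)$. It therefore spreads at most $2\deg(v)$ over edges of total weight at least $2\deg(v)/3$. This proves the claim.

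In the end everything is at the roots, and a root agent holds at most $1+3=4$. No edge of $H$ joins different classes. Realize a transfer of $t$ units between $j$ and $(i,c)$ by the flow $(t/z_{ji})\phi^{ji}$ or its reverse. A root agent $j$ that holds $t$ units sends them to $F$ by $(t/q_j)\psi^j$, where $t/q_j\le4/p$. The other roots are free ports, whose vertices are in $T_c$. ∎

**Lemma 7.** *In polynomial time we can find a routing $x$ to $F$ with $RC(x)\le\kappa\Psi+4^pR$.*

*Proof.* We first route each class to $T_c$. Since $\omega_{c(j)}\le w_j$ and $r_j\ge1$, the definitions of $u$ and $\Psi$ give
$$\sum_c\omega_cm^c_e\le4u_e,\qquad\sum_{c,e}g_e(\omega_c)m^c_e\le4\Psi .$$
For each nonempty class, compute an integral minimum-cost flow from its agents to $T_c$, with capacities $\lceil m^c_e\rceil$ and edge costs $g_e(\omega_c)$. By Lemma 6 it exists and costs at most $\sum_eg_e(\omega_c)m^c_e$. Decompose it into one path $P_j$ per agent, and let $X$ be the load vector of all these paths.

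Let $t_e$ be the largest $\omega_c$ of a class that uses $e$, or 0 if there is none. The cost bound gives $RC(t)\le4\Psi$. The capacities give
$$X_e\le\sum_{c:\ \omega_c\le t_e}2\omega_c(m^c_e+1)\le8u_e+4t_e .$$
By (1), $RC(X)\le12^p(RC(u)+RC(t))\le5\cdot12^p\Psi$.

Now suppose $P_j$ ends at a vertex $i\notin F$. Then $(i,c(j))$ is free, so the agent $h_j=h(i)$ satisfies $w_j\le w_{h_j}/n$. As $h_j$ reaches $i$, there is a path $Q_j$ from $i$ to the source of $h_j$ with $\sum_{e\in Q_j}g_e(w_{h_j})\le U$. Agent $j$ walks along $P_j$, then along $Q_j$, and then along the whole walk of $h_j$. This recursion ends because demands strictly increase. If $P_j$ ends in $F$, let $Q_j$ be empty and $h_j=j$.

The segment $P_jQ_j$ is walked by $j$ and by fewer than $n$ other agents, each of demand at most $w_j/n$. So the final load is at most $2(X+Y)$, where
$$Y=\sum_jw_j\mathbf 1_{Q_j}\le\frac1n\sum_jw_{h_j}\mathbf 1_{Q_j}.$$
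By convexity, $RC(Y)\le U\le R$. Shortcutting the walks to simple paths only lowers the loads. By (1), the cost is at most $4^p(RC(X)+R)\le\kappa\Psi+4^pR$. ∎

By Lemmas 5 and 7, the solution costs at most
$$\alpha b+\beta R\le\alpha B(y)+\Lambda+\beta R=(\alpha+1)B(y)+2\beta R.$$
Together with Lemma 1 this proves the following theorem.

**Theorem 1.** *Fix $\epsilon>0$. Given an undirected FLCC instance whose cost functions are polynomials of degree at most $d$ with nonnegative coefficients, we can find in deterministic polynomial time a solution $(F,x)$ such that, for every solution $(F^*,x^*)$,*
$$B(F)+RC(x)\le\big((1+\epsilon)\ln L+O(d)\big)B(F^*)+2^{O(d)}RC(x^*).$$

### Selfish Commuters and Directed Networks

We need only a crude form of the Price of Anarchy bounds of [4,1].

**Lemma 8.** *Let $\tau=2(3p+1)^d$. If $x'$ is a routing to $F$, every equilibrium for $F$ costs at most $\tau\,RC(x')$.*

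*Proof.* No agent gains by moving to its path in $x'$. Multiplying these conditions by the demands and summing gives $\mathbf E[RC(x)]\le\mathbf E\sum_ex'_e\ell_e(x_e+x'_e)$. If $x'_e\le x_e/(3p)$, the term of $e$ is at most $g_e(x_e)/p\le g_e(x_e)/2$. Otherwise it is at most $(3p+1)^dg_e(x'_e)$. Rearranging proves the lemma. ∎

**Corollary 1.** *Under the assumptions of Theorem 1, FLSC has a deterministic approximation with ratio $(1+\epsilon)\ln L+(d+1)^{O(d)}$. The bound holds for the worst equilibrium and against the optimum of FLCC.*

*Proof.* Apply Theorem 1 with every $\ell_e$ multiplied by $\tau$, and then apply Lemma 8. The optimum of *FLCC* is at most that of *FLSC*. ∎

**Corollary 2.** *On directed networks, Theorem 1 and Corollary 1 hold with $n$ in place of $L$. Unless P = NP, neither problem has a $(1-\epsilon)\ln n$ approximation there.*

*Proof.* Use directed flows in the relaxation. Give every agent its own ports and declare none of them free, so that Lemma 2 holds with $L=n$. Now $H$ is a union of stars centered at the agents, and every agent is settled as a root. Lemmas 3–5 are unchanged. The flows $\psi^j/q_j$ prove Lemma 6 for the demand classes, with $T_c=F$, and Lemma 7 needs no paths $Q_j$. So no edge is reversed.

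For the lower bound, encode Set Cover by unit opening costs and zero-cost arcs from elements to sets, and apply [8]. ∎

## 4 Hard Instances

We show that agents of $\chi$ different sizes can be confined to $\chi$ different subgraphs of one undirected network, at the price of enlarging the instance by a factor $\chi^{O(\chi)}$. This allows $\chi$ to be almost logarithmic, and yields a Set Cover gap of about $\ln\chi$.

### Colored Set Cover

A Set Cover instance is *$\chi$-colored* if its elements have colors in $\{1,\dots,\chi\}$ and no set contains two elements of the same color.

A *projection game* is a bipartite graph with a map $\mathrm{pr}_e:\Sigma_1\to\Sigma_2$ on each edge. A labeling satisfies $e$ if $\mathrm{pr}_e$ maps the label of its left end to the label of its right end. We use the theorem of Moshkovitz and Raz in its bounded-degree form.

**Theorem 2 ([19]; see also [18,7]).** *There is a constant $C$ with the following property. For $N^{-1/C}\le\delta\le1/2$, a 3SAT formula of size $N$ can be transformed, in time polynomial in $N$ and $\exp(\delta^{-C})$, into a projection game on a biregular graph with degrees at most $\delta^{-C}$ and alphabets of size at most $\exp(\delta^{-C})$. If the formula is satisfiable, all edges can be satisfied. Otherwise at most a $\delta$ fraction can.*

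The next lemma follows the reductions of [10,18], while keeping track of a coloring.

**Lemma 9.** *Fix $\eta\in(0,1/6)$, and let $m$ be sufficiently large with $m\le\ln N$. From a formula of size $N$ we can construct in polynomial time a number $a$ and a $\chi$-colored instance with $m\le\chi\le m^{1+\eta}$, such that:*

- *if the formula is satisfiable, there is a cover of size $a$;*
- *otherwise every cover has more than $(1-3\eta)\,a\ln m$ sets.*

*Proof.* Let $k=\lceil1/\eta\rceil$, $t=\lfloor(1-2\eta)k\ln m\rfloor$ and $\delta=\eta/(2k^2t^2)$. Take the game of Theorem 2 and let $a$ be its number of left vertices. Its degrees are at most some $D=\mathrm{polylog}(m)$. Its alphabets have size at most $\exp(\mathrm{polylog}(m))\le N$.

We need functions $f_1,\dots,f_m:\Sigma_2\to[k]$ such that every partial function $\xi$ from $\Sigma_2$ to $[k]$, defined on at most $t$ points, disagrees with some $f_u$ on its entire domain. A random function does this for a given $\xi$ with probability at least
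$$(1-1/k)^t\ge e^{-t/(k-1)}\ge m^{\eta-1}.$$
There are at most $\exp(\mathrm{polylog}(m))\le N$ such $\xi$. By conditional expectations, choose each $f_u$ to handle at least an $m^{\eta-1}$ fraction of those remaining. After $m$ steps at most $\exp(\mathrm{polylog}(m)-m^\eta)<1$ remain.

*The instance.* A *star* is a sequence $S=(e_1,\dots,e_k)$ of edges with a common right end, with repetitions allowed. Let $v_r$ be the left end of $e_r$. The elements are the pairs $(S,u)$ with $u\in[m]$. There is a set $(v,\sigma)$ for each left vertex $v$ and each $\sigma\in\Sigma_1$. It contains $(S,u)$ if $v=v_r$ and $f_u(\mathrm{pr}_{e_r}(\sigma))=r$ for some $r$.

*The coloring.* A star shares a left vertex with at most $kD^{k+1}$ stars, counting itself. Greedily color the stars with $kD^{k+1}\le m^\eta$ colors so that distinct stars sharing a left vertex get different colors. The color of $(S,u)$ is the pair formed by the color of $S$ and $u$. No set contains two elements of the same color.

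*Completeness.* Take the $a$ sets given by a labeling that satisfies all edges. If the right end of $S$ has label $\sigma'$, then $(S,u)$ is covered by the set of $v_r$ for $r=f_u(\sigma')$.

*Soundness.* Suppose a cover has at most $(1-3\eta)a\ln m$ sets. Let $\Gamma_v$ be the list of labels $\sigma$ for which it contains $(v,\sigma)$. In a uniformly random star each $v_r$ is uniform. By Markov's inequality, $\sum_r|\Gamma_{v_r}|\le t$ with probability at least $1-\frac{1-3\eta}{1-2\eta}\ge\eta$.

For such a star, two of the sets $\mathrm{pr}_{e_r}(\Gamma_{v_r})$ intersect. Otherwise, mapping the $r$-th of them to $r$ defines a partial function $\xi$, and an $f_u$ that disagrees with $\xi$ everywhere gives an uncovered element. By symmetry, with probability at least $\eta/k^2$, two independent edges at a random right vertex have lists of size at most $t$ whose projections intersect.

Label each left vertex randomly from its list. Independently, let each right vertex choose a random incident edge and project a random label from the list at its left end. Empty lists are treated arbitrarily. The expected fraction of satisfied edges is at least $\eta/(k^2t^2)>\delta$, so the formula is satisfiable. ∎

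### From Colors to Demands

Take a $\chi$-colored instance with $\chi\ge2$ in which every element lies in some set, and put $\rho=\chi^2$. Create a vertex for each set. For each element of color $c$ create $\rho^{3c}$ agents of demand $\rho^{-2c}$, each at a new vertex of its own. Join each of these vertices to every set containing the element, by an edge *of color $c$* with cost function
$$\ell(t)=\rho^{-c-1}+\rho^{c-1}t .$$
All opening costs are 1. The constant term deters lighter agents and the slope deters heavier ones.

**Lemma 10.** *A cover of size $a$ gives a set $F$ with $|F|=a$ and a routing to $F$ of cost at most $2a/\chi$. Conversely, from any $F$ we can compute a cover whose size is at most $|F|+RC(x)$ for every routing $x$ to $F$.*

*Proof.* Open the sets of the cover and send each agent over one edge. The agents of an element of color $c$ together pay $\rho^{3c}\cdot\rho^{-2c}\cdot2\rho^{-c-1}=2/\rho$. There are at most $\chi a$ elements, which proves the first statement.

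Given $F$, keep its set vertices, and replace each of its agent vertices by a set containing the corresponding element. Then add one set for each element that is still uncovered. It suffices to show that the agents of each such element contribute at least 1 to $RC(x)$.

Let the element have color $c$. No set contains two elements of color $c$. So edges of color $c$ lead its agents only to each other and to sets containing the element, and none of these vertices is in $F$. Each of its agents must therefore use an edge of some color $c'\ne c$.

If $c'<c$, this edge has $\ell\ge\rho^{-c'-1}\ge\rho^{-c}$. If $c'>c$, the agent's own demand gives $\ell\ge\rho^{c'-1}\rho^{-2c}\ge\rho^{-c}$. The total contribution is at least $\rho^{3c}\rho^{-2c}\rho^{-c}=1$. ∎

The case $c'>c$ is where discreteness matters. A splittable demand could spread over the many edges of color $c'$.

**Theorem 3.** *Fix $\epsilon\in(0,1)$ and assume P ≠ NP. Neither FLCC nor FLSC has a polynomial-time $(1-\epsilon)\ln\ln n$ approximation, even on undirected networks with affine cost functions and unit opening costs. For every sufficiently large constant $\Delta_0$, the same holds for ratio $(1-\epsilon)\ln\ln\Delta_0$ on instances with $\Delta\le\Delta_0$.*

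*Proof.* Apply Lemma 9 with $\eta=\epsilon/6$ and $m=\lfloor(\ln N)^{1-2\eta}\rfloor$. If some element lies in no set, the formula is unsatisfiable. Otherwise build the network above. Since $\chi\le(\ln N)^{1-\eta}$, each element has at most $\chi^{6\chi}=N^{o(1)}$ agents. So the construction is polynomial and $\ln\ln n\le\ln\ln N+O(1)$.

If the formula is satisfiable, Lemma 10 and Lemma 8 (with $\tau=14$) give a solution of cost at most $(1+28/\chi)a$, even at the worst equilibrium. For large $N$,
$$(1-\epsilon)(1+28/\chi)\ln\ln n\le(1-3\eta)\ln m .$$
By Lemma 10, the set $F$ returned by the assumed algorithm then yields a cover of size at most $(1-3\eta)a\ln m$. If the formula is unsatisfiable, no such cover exists. This decides 3SAT.

For the second statement use the constant $m=\lfloor(\ln\Delta_0)^{1-2\eta}\rfloor$. Then $\Delta\le\chi^{4\chi}\le\Delta_0$, and the same calculation applies. ∎

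### The Dependence on the Degree

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for every sufficiently large fixed $d$, it is NP-hard to approximate undirected FLCC within $c_0(3/2)^d$, even with demands in $\{1,2\}$ and a common opening cost.*

*Proof.* For 3SAT with five occurrences per variable, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates a constant fraction of the clauses [10]. Replace each variable by five copies tied by a cycle of implications. This preserves a constant gap. Now clauses have two or three literals, and each literal occurs at most twice. Let $M$ be the number of clauses. We may assume $M\ge(3/2)^d$.

Following [9], create a *machine* vertex of capacity 2 for each literal, and one of capacity $|C|-1$ for each clause $C$. Join each machine to a hub by an edge of that capacity. For each variable create a *job* vertex, with an agent of demand 2, adjacent to its two literals. For each occurrence of a literal create a job vertex, with an agent of demand 1, adjacent to the literal and the clause. Both edges of a job have capacity equal to its demand.

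An edge of capacity $v$ gets $\ell(t)=(t/v)^d$, and every opening cost is $M$. Loads are integers and $v\le2$, so an edge loaded above its capacity contributes at least $(3/2)^d$.

If the formula is satisfiable, open the hub. Send each variable's agent through its false literal. In each clause, send the agent of one true occurrence through its literal and the others through the clause. No edge is overloaded, so the cost is $O(M)$, independently of $d$.

Now take any solution. *Mark* every vertex other than the hub that is open or incident to an overloaded edge. For each variable, make false the literal to which its agent first moves, choosing arbitrarily if it does not move. Suppose that no marked vertex is within distance 3 of a clause $C$ in the graph without the hub. We show that $C$ is satisfied.

Consider an agent whose first move is to $C$ or to one of its literals. It cannot stop there. It cannot continue to another job either: it would have to use both edges of that job, one of which is already filled by the job's own agent. So it takes the edge to the hub. Hence the demand that first moves to each of these machines is within its capacity. Some occurrence agent of $C$ therefore moves to its literal. The variable's agent cannot also move there, so that literal is true.

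Without the hub the graph has maximum degree 3. So if every assignment violates a constant fraction of the clauses, $\Omega(M)$ vertices are marked. Each open vertex costs $M$ and each overloaded edge marks at most two vertices. The cost is therefore $\Omega(M(3/2)^d)$. ∎

## 5 Conclusion

For discrete commuters and polynomial costs of any fixed degree $d\ge1$ with nonnegative coefficients, both *FLCC* and *FLSC* have approximation threshold $\ln\ln n$ on undirected networks and $\ln n$ on directed ones, assuming P ≠ NP. For *FLCC* the dependence on the degree is $2^{\Theta(d)}$; we have not optimized the base.

Theorem 4 concerns finding the paths, so it does not apply to *FLSC*, where only facilities are output. The right dependence on $d$ for discrete selfish commuters remains open. So does the case of arbitrary nondecreasing cost functions, when the algorithm is compared with an optimum that routes a constant factor more demand.
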